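# Total Variation Regression Blurs Simultaneous Structural Changes: An $s\log(\mathrm{SNR})$ Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Total variation penalties are a standard tool for finding the jump points of a regression model with piecewise constant coefficients. We ask what the estimate looks like near a point where $s$ coefficients jump together. For a Gaussian design and large $s$, we show that the jump is spread over time. At distance $d$ from a jump of size $\Delta$, the error decays as $\Delta e^{-(1+o(1))d/s}$ until it reaches a noise floor. The lower bound holds for every penalty level, even without noise, and a version of it holds for the randomized Lasso. With noise level $\sigma$ and a suitable penalty, the blurred region has radius $(1+o(1))\,s\log(\Delta/\sigma)$, so it widens as the signal gets stronger. In total variation denoising, by contrast, the error is bounded independently of the jump size. The sharp constant comes from the concave majorant of Brownian motion.

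## 1 Introduction

This paper concerns the varying-coefficient model

$$Y_i=X_i'\beta_i^*+\sigma\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $X_i\sim N(0,I_p)$ and $\epsilon_i\sim N(0,1)$ are all independent, $\sigma\ge0$, and the sequence $\beta^*_i\in\mathbb R^p$ is piecewise constant. Kolar, Song and Xing [8] estimate its jump points by least squares with a total variation penalty on each coefficient. They call this temporal difference (TD) regression, and they stabilize it with the randomized Lasso of [11]. They also remark that their condition on the jump size could be relaxed when several coefficients change at once.

That remark suggests a question. *When many coefficients jump together, and the jump is made larger and larger, does the TD estimate approach a step? If not, what shape does it take?*

It does not approach a step. The penalty charges the same amount for every coordinatewise monotone transition between two vectors, and each observation imposes only one linear equation on the transition. A gradual transition can therefore fit the data exactly at no extra cost. We determine how gradual such a transition can be, and we show that this limit governs the estimator: its error falls by one factor of $e$ every $(1+o(1))s$ observations.

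The closest earlier results concern denoising, where the whole parameter is observed at each time. Zhang [17] bounds the error at distance $d$ from a jump by $O(\sigma\sqrt{\log n/d})$ plus terms involving the penalty level and the segment length. None of these terms depends on $\Delta$. Zhang and Chatterjee [18] treat general losses, and the localization bounds of [10, 17] improve like $\Delta^{-2}$. Our lower bound shows that error bounds free of $\Delta$ cannot extend to (1).

The staircase failure of the fused Lasso [13, 15] involves consecutive jumps in the same direction, whereas the effect studied here needs only one jump. It has been observed that coordinatewise penalties tend not to align changes across coordinates [3, 4], which motivates group penalties such as the one analyzed in [14]. To our knowledge, neither an error proportional to the jump size nor its rate of decay has been established before.

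## 2 Preliminaries

We study any minimizer $\hat\beta$ of

$$\sum_{i=1}^n(Y_i-X_i'\beta_i)^2+2\lambda\sum_{t=1}^{n-1}\sum_{k=1}^p\frac{|\beta_{t+1,k}-\beta_{t,k}|}{W_{t,k}},\qquad\lambda>0.\tag{2}$$

The weights $W_{t,k}\in(0,1]$ are i.i.d. and independent of the data, with $q=\mathbb P(W_{t,k}=1)>0$. The case $q=1$ is TD regression [8, Eq. (7)]. The case $q<1$ includes the two-point weights for which the randomized Lasso is analyzed in [11]. *Edge* $t$ joins times $t$ and $t+1$, and we call it *cheap* for coordinate $k$ if $W_{t,k}=1$.

Fix a jump at edge $T$. Write $\delta=\beta^*_{T+1}-\beta^*_T$, let $S$ be its support, and put $s=|S|$ and $\Delta=\|\delta\|_2$. With $h=\hat\beta-\beta^*$, the error at distance $d$ is

$$E(d)=\|h_{T-d}\|_{(S)}+\|h_{T+1+d}\|_{(S)},\qquad \|v\|_{(S)}=\|v_S\|_2+\|v_{S^c}\|_1 .$$

When all coefficients jump, $\|\cdot\|_{(S)}$ is the Euclidean norm.

Let $r_i=Y_i-X_i'\hat\beta_i$. The subgradient equations of (2) give vectors $z_t$ with

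$$z_0=z_n=0,\qquad z_i=z_{i-1}-r_iX_i,\qquad |z_{t,k}|\le\lambda/W_{t,k}.\tag{3}$$

The last relation is an equality whenever coordinate $k$ of $\hat\beta$ changes at edge $t$. These equations already limit how many coefficients can move together.

**Lemma 1** *Let $\eta>0$. With probability at least $1-n^2e^{-2\eta^2s}$, every $\lambda>0$ and every solution $(r,z)$ of (3) satisfy, for all $t$,*

$$\#\{k\in S:|z_{t,k}|\ge\lambda\}\le(1-q^2/2+\eta)s.$$

So when $\log n=o(s)$, TD regression places at most about half of the $s$ changes at the correct time, however large they are. Dropping or repeating observations only rescales the $r_i$, so the lemma also covers resampled fits. Stability selection with a fixed threshold above $1-q^2/2$ therefore discards some true changes.

This does not contradict Theorem 1 of [8], because its sparse eigenvalue assumption cannot hold when $p\ge2$. Indeed, perturb two coefficients at a single time $i$ in a direction orthogonal to $X_i$. This changes at most four temporal differences and no response, so the minimal sparse eigenvalue of order four is zero.

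Lemma 1 does not say where the displaced changes go. That is decided by the geometric problem of the next section.

## 3 Monotone paths through random hyperplanes

Let $x_1,\dots,x_d$ be independent $N(0,I_s)$ vectors. A *decreasing path* is a sequence $f_1\ge\dots\ge f_d\ge0$ in $\mathbb R^s$, ordered coordinatewise. How slowly can it decrease if it must satisfy $x_i'f_i=0$ for all $i$?

By Wendel's theorem [16], a nonzero path can stay constant for about $s/2$ steps. Over longer horizons, the critical rate of decay turns out to be $1/s$ per step. In the two statements below, $c,C>0$ depend only on $\gamma$.

**Proposition 1** *Let $1<\gamma\le2$. For each coordinate, fix a set of permitted edges that meets every run of $\lceil cs\rceil$ consecutive edges. With probability at least $1-Cde^{-cs}$, for every $y\in\mathbb R^d$ with*

$$\sum_{i=1}^d e^{2\gamma i/s}y_i^2\le c^2s^2,$$

*there is a decreasing path in $[0,1]^s$ that changes only at permitted edges and satisfies $x_i'f_i=y_i$ for all $i$.*

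**Proposition 2** *Let $0<\gamma<1$. With probability at least $1-Cde^{-cs}$, every decreasing path satisfies*

$$\|f_d\|_2\le Ce^{-\gamma d/s}\|f_1\|_2+\frac C{\sqrt s}\max_I\big\|(x_i'f_i)_{i\in I}\big\|_2,$$

*where $I$ ranges over intervals of at most $s$ indices.*

The critical value $\gamma=1$ has an informal explanation. A Gaussian comparison replaces each coordinate by the slope of a Brownian concave majorant, read at time $e^{2\gamma i/s}$. On average this slope changes $\gamma$ times per $s$ observations. The path thus gains $\gamma s$ parameters for every $s$ equations.

## 4 Theoretical analysis

We now turn the two propositions into matching bounds for the estimator. Fix $\eta\in(0,1/3)$ and $\mu\in(0,1]$. Constants $c_0,c,C>0$ depend only on $\eta,\mu,q$. All proofs are in the Appendix.

### 4.1 A lower bound for every penalty level

**A1:** $\beta^*$ is constant on $\{T-m,\dots,T\}$ and on $\{T+1,\dots,T+1+m\}$, and $|\delta_k|\ge\mu\Delta/\sqrt s$ for all $k\in S$.

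**A2:** $\log(np)\le c_0s$, where $c_0$ is sufficiently small.

Assumption A1 says that the jump is isolated and that all $s$ coordinates take a substantial part in it. The signal is arbitrary elsewhere. Assumption A2 allows $n$ and $p$ to be exponentially large in $s$.

**Theorem 1** *Assume A1 and A2. With probability at least $1-Ce^{-cs}$, simultaneously for all $\lambda>0$, all minimizers of (2), and all $s\le d\le m$,*

$$E(d)\ge c\,\Delta\exp\Big(-\frac{(1+\eta)d}{q^2s}\Big)-\sigma .\tag{4}$$

**Remark:** If $m\ge2s$ and $\Delta\ge C\sigma$, summing the squares over $s\le d\le2s$ gives $\sum_i\|h_i\|_{(S)}^2\ge cs\Delta^2$. The estimation error is therefore unbounded over signals with one jump, even if $\lambda$ is chosen by an oracle.

### 4.2 A matching upper bound

**Theorem 2** *Assume A2 and $q=1$. Suppose $T$ is the only jump and $n/4\le T\le3n/4$. Put $\Lambda=\log(n+\Delta/\lambda)$, and suppose $n\ge Cp\Lambda^2$ and $\lambda\ge C\sigma\sqrt{n\log n}$. With probability at least $1-C/n$, every minimizer satisfies, for all $0\le d\le n/13$,*

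$$E(d)\le C\Delta\exp\Big(-\frac{(1-\eta)d}{s}\Big)+C\Lambda^3\lambda\Big(\sqrt{\frac p{ns}}+\frac pn\Big).\tag{5}$$

*On the same event, $\sum_i(X_i'h_i)^2\le C\Lambda^3\lambda^2p/n$.*

Together the two theorems determine the radius of the blur. Let $d^*(\zeta)$ be the largest $d\le n/13$ with $E(d)>\zeta$.

**Corollary 1** *Let $q=1$, and let $T\in[n/4,3n/4]$ be the only jump, satisfying A1 with $\mu$ fixed. Let $s\to\infty$ with $p=O(s)$ and $s^2\le n\le e^{o(s)}$. Suppose $\rho=\Delta/\sigma$ satisfies $\log\rho=o(\sqrt{n/s})$, and take $\lambda=\sigma\sqrt n\log n$. For any level $\zeta\ge\sigma\log^5(n+\rho)$ with $\Delta/\zeta\to\infty$,*

$$\frac{d^*(\zeta)}{s\log(\Delta/\zeta)}\to1\quad\text{in probability.}$$

*In particular, if $\log\log n=o(\log\rho)$, the radius at the lowest of these levels is $(1+o_P(1))\,s\log\rho$.*

## 5 Practical considerations

Theorem 1 is uniform in $\lambda$, so no tuning rule removes the blur. The fitted values give little warning of it. For fixed $\lambda$, the bound on their error in Theorem 2 is polylogarithmic in $\Delta$, while the coefficient error is linear in $\Delta$.

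The blur is caused by the penalty. In the noiseless model with one jump and more than $p$ observations on each side, the true split is almost surely the only two-segment model that fits exactly. Least squares over split points then makes no error, yet (4) still holds.

Coarse localization remains possible. When the second term of (5) is negligible, most of the jump occurs within $O(s)$ observations of $T$. However, the partition read directly from $\hat\beta$ has false jump points out to the radius in Corollary 1. A second stage that refits within estimated blocks, as in [8], inherits them unless they are pruned.

## 6 Discussion

We have found the exact exponential rate at which TD regression blurs a simultaneous change, and we have shown that two-point randomization does not remove the effect. The results concern large $s$ and an isotropic Gaussian design, and the constants outside the exponent are not optimized. The upper bound is proved for one jump and unrandomized weights. We do not claim that the factor $q^2$ in (4) is sharp for $q<1$. Correlated designs and weights with no atom at $1$ remain open.

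# Appendix

## A Proof of Lemma 1

Add independent weights for edges $0$ and $n$, where the bound in (3) holds trivially. If $z_t=0$ there is nothing to prove. Otherwise there are a last $j\le t$ and a first $i>t$ with $r_j,r_i\ne0$, and

$$z_{j-1}=z_t+r_jX_j,\qquad z_i=z_t-r_iX_i.$$

Suppose $|z_{t,k}|\ge\lambda$ and edges $j-1$ and $i$ are cheap for $k$. Then $|z_{j-1,k}|$ and $|z_{i,k}|$ are at most $|z_{t,k}|$. Hence $z_{t,k}r_jX_{jk}\le0\le z_{t,k}r_iX_{ik}$, and so $r_ir_jX_{ik}X_{jk}\le0$.

It follows that $|z_{t,k}|<\lambda$ whenever both edges are cheap and $r_ir_jX_{ik}X_{jk}>0$. For fixed $i$, $j$ and a fixed sign of $r_ir_j$, the number of such $k\in S$ is $\mathrm{Bin}(s,q^2/2)$. Hoeffding's inequality and a union bound over at most $n^2$ choices finish the proof. ∎

## B Tools for Section 3

Given $\gamma$, we choose a small $\theta>0$ and then a small $\kappa_0>0$. Put $b=\lceil\kappa_0s\rceil$ and $\kappa=b/s$. We may assume $s$ is large, since otherwise the probability bounds are vacuous, so $\kappa\le2\kappa_0$. For $j\le J$, let $I_j=\{(j-1)b+1,\dots,jb\}$, and let $\mathbf X_j$ be the matrix with rows $x_i'$, $i\in I_j$. Define

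$$N(w)=6\big(\sqrt b\,\|w\|_2+\kappa^{-1/4}\|w\|_1\big).$$

### B.1 Movement within a block

**Lemma 2** *With probability at least $1-e^{-b/3}$, every decreasing path $(e_i)_{i\in I_j}$ and every vector $w$ dominating it satisfy $\|(x_i'e_i)_{i\in I_j}\|_2\le N(w)$.*

*Proof.* Take $j=1$. For $u\in\mathbb R^b$ let $M_k(u)=\max_{t\le b}|\sum_{i\le t}u_ix_{ik}|$. Summation by parts gives $\sum_iu_ix_i'e_i\le\sum_kw_kM_k(u)$.

For a unit vector $u$, Doob's inequality gives $\mathbb P(M_k(u)>a)\le2e^{-a^2/2}$. Hence $\mathbb E(M_k(u)-\kappa^{-1/4})_+^2\le\kappa$ for small $\kappa$. The quantity $\|(M(u)-\kappa^{-1/4})_+\|_2$ is thus a 1-Lipschitz function of $\mathbf X_1$ with mean at most $\sqrt b$. It exceeds $3\sqrt b$ with probability at most $e^{-2b}$.

Take a $1/2$-net of the sphere with at most $5^b$ points. With probability at least $1-e^{-b/3}$, we have $\sum_kw_kM_k(u)\le N(w)/2$ on the net, for all $w\ge0$. The left side is a seminorm in $u$, so its maximum on the sphere is at most twice its maximum on the net. ∎

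### B.2 The concave majorant on a geometric grid

Let $B$ be standard Brownian motion, $K$ its least concave majorant on $[0,\infty)$, and $D=K-B\ge0$. For $j\in\mathbb Z$, put $v_j=e^{2\gamma\kappa j}$, $\omega_j=\sqrt{v_j-v_{j-1}}$, and

$$G_j=\frac{B(v_j)-B(v_{j-1})}{\omega_j},\qquad\phi_j=\frac{K(v_j)-K(v_{j-1})}{\omega_j^2},\qquad D_j=D(v_j).$$

The $G_j$ are i.i.d. $N(0,1)$, and the $\phi_j$ are nonnegative and nonincreasing. Also $\omega_{j+1}=e^{\gamma\kappa}\omega_j$, $\omega_1\le1$, and

$$\omega_jG_j=\omega_j^2\phi_j-(D_j-D_{j-1}).\tag{6}$$

By Brownian scaling, the law of $(G_j,\omega_j\phi_{j-1},\omega_j\phi_j)$ does not depend on $j$.

**Lemma 3** *The variables $\phi_j$ and $D_0$ are sub-Gaussian. As $\kappa\to0$,*

$$\omega_j^2\,\mathbb E\phi_j^2\sim\gamma\kappa,\qquad\omega_j\,\mathbb EG_j\phi_j\sim\gamma\kappa,$$

$$\omega_j\,\mathbb E(\phi_{j-1}-\phi_j)=O(\kappa^{3/2}),\qquad\omega_j^2\,\mathbb E(\phi_{j-1}-\phi_j)^2=O(\kappa^2).$$

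*Proof.* For $a>0$ we have $0\le K'(1)\le K(1)\le a+\sup_v(B(v)-av)$. The supremum exceeds $a$ with probability $e^{-2a^2}$. Together with scaling, this gives the tail claims.

The law of $K'(1)$ is known [7], and we rederive its second moment. Let $\tau_a$ maximize $B(v)-av$, so that $\tau_a$ has the law of $\tau_1/a^2$. For almost every $a$, $\mathbb P(K'(1)>a)=\mathbb P(\tau_a>1)$. By Sparre Andersen's identity [2, Ch. VI], $\tau_1$ has the law of the total time that $B(v)-v$ spends above zero. Therefore

$$\mathbb EK'(1)^2=\int_0^\infty2a\,\mathbb P(\tau_1>a^2)\,da=\mathbb E\tau_1=\int_0^\infty\mathbb P(B(v)>v)\,dv=\tfrac12 .$$

Since $K'(1)\le\phi_0\le K'(v_{-1})$ and $\omega_0^2\sim2\gamma\kappa$, the first estimate follows.

Let $\Xi=\phi_0-\phi_1$. As $\phi_1$ has the law of $e^{-\gamma\kappa}\phi_0$, we get $\mathbb E\Xi=O(\kappa)$ and $\mathbb E\Xi^2\le\mathbb E\phi_0^2-\mathbb E\phi_1^2=O(\kappa)$. This proves the last two estimates.

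Scaling also gives $\mathbb ED_{-1}\phi_0=\mathbb ED_0\phi_1$. So by (6),

$$\omega_0\,\mathbb EG_0\phi_0=\omega_0^2\,\mathbb E\phi_0^2-\mathbb ED_0\Xi .$$

If $\Xi>0$, then $K$ is not affine on $[v_{-1},v_1]$, so $D$ vanishes somewhere in that interval. In that case $D_0\le\Omega$, where $\Omega$ is the oscillation of $D$ there. The interval has length $O(\kappa)$, so $\|\Omega\|_{L^4}=O(\kappa^{1/2})$. Moreover $\mathbb E\Xi^{4/3}\le\mathbb E\Xi+\mathbb E\Xi^2=O(\kappa)$. Hölder's inequality gives $\mathbb ED_0\Xi=O(\kappa^{5/4})$, which proves the second estimate. ∎

From now on $G_j,\phi_j,D_j\in\mathbb R^s$ collect $s$ independent copies of this construction. Let $g_j\sim N(0,I_b)$ and $\xi_j\sim N(0,1)$ be independent of everything else.

We will truncate $\phi_j$ at a large constant $H$. For $j\ge1$, this changes $\omega_j\mathbb EG_{jk}\phi_{jk}$ by at most $\|(K'(1)-H)_+\|_{L^2}$, which tends to zero as $H\to\infty$. Take $\kappa_0$ small and then $H$ large. By Lemma 3 and Bernstein's inequality, with probability at least $1-CJe^{-cs}$, for all $1\le j\le J$,

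$$\begin{gathered}\omega_j\|\phi_j\|_2\le(\sqrt\gamma+\theta)\sqrt b,\qquad\omega_jG_j'(\phi_j\wedge H)\ge(\gamma-\theta)b,\qquad\omega_jN(\phi_{j-1}-\phi_j)\le\theta b,\\ \|D_0\|_2\le C\sqrt s,\qquad\big|\|g_j\|_2-\sqrt b\big|\le\theta\sqrt b,\qquad|\xi_j|\le\theta\sqrt b.\end{gathered}\tag{7}$$

### B.3 Gaussian comparison

For $u_j\in\mathbb R^b$ and $F_j\in\mathbb R^s$, set

$$P=\sum_{j=1}^J\big(u_j'\mathbf X_jF_j+\xi_j\|u_j\|_2\|F_j\|_2\big),\qquad Q=\sum_{j=1}^J\big(\|u_j\|_2\,G_j'F_j+\|F_j\|_2\,g_j'u_j\big).$$

At two points $(u,F)$ and $(\tilde u,\tilde F)$, the covariance of $P$ minus that of $Q$ is

$$\sum_j\big(\|u_j\|_2\|\tilde u_j\|_2-u_j'\tilde u_j\big)\big(\|F_j\|_2\|\tilde F_j\|_2-F_j'\tilde F_j\big).$$

This is nonnegative, and it vanishes if $u=\tilde u$ or $F=\tilde F$. Gordon's inequality [6] therefore gives, for compact index sets and any deterministic continuous $\psi$,

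$$\mathbb P\big(\min\max(P-\psi)\ge0\big)\ge\mathbb P\big(\min\max(Q-\psi)\ge0\big).\tag{8}$$

Either of $u$ and $F$ may be the minimizing variable. This block form of the comparison appears in [5, 1].

## C Proofs of the propositions

**Proof of Proposition 1.** Extend the horizon to $Jb\ge d$ by adding independent rows and zero targets, and permit all edges from $d$ onward. Let $\mathcal F$ be the compact convex set of sequences $H\mathbf 1\ge F_0\ge\dots\ge F_J\ge0$ such that, for $j\ge1$,

$$\omega_j\|F_j\|_2\le(\sqrt\gamma+\theta)\sqrt b,\qquad\omega_jN(F_{j-1}-F_j)\le\theta b .$$

Truncation increases neither entries nor differences. So on the event (7), the sequence $F_j=\phi_j\wedge H$ lies in $\mathcal F$, and for every $u$ it gives

$$Q\ge\big[\gamma-\theta-(1+\theta)(\sqrt\gamma+\theta)\big]\,b\sum_j\|u_j\|_2/\omega_j .$$

Apply (8), minimizing over unit vectors $u$, and then use the bound on $\xi_j$. With probability at least $1-CJe^{-cs}$, for all $u$,

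$$\max_{F\in\mathcal F}\sum_ju_j'\mathbf X_jF_j\ge\big[\gamma-\theta-(1+2\theta)(\sqrt\gamma+\theta)\big]\,b\sum_j\|u_j\|_2/\omega_j .$$

Fix a permitted edge $t_{jk}\in I_j$ for each $j$ and $k$. Given $F$, define a path on $I_j$ by $f_{ik}=F_{j-1,k}$ for $i\le t_{jk}$ and $f_{ik}=F_{jk}$ for $i>t_{jk}$. This path is decreasing, changes only at permitted edges, and depends linearly on $F$. Lemma 2, applied to $f_i-F_j$ on each block, yields

$$\max_{F\in\mathcal F}\sum_j u_j'(x_i'f_i)_{i\in I_j}\ge c'b\sum_j\|u_j\|_2/\omega_j,\qquad c'=\gamma-2\theta-(1+2\theta)(\sqrt\gamma+\theta).$$

Since $\gamma>1$, we have $c'>0$ for small $\theta$.

The left side is the support function of the compact convex set of attainable vectors $(x_i'f_i)_i$. The right side is the support function of the set of $y$ with $\omega_j\|y_{I_j}\|_2\le c'b$ for all $j$. Hence every such $y$ is attainable.

Finally, $\omega_j\le2e^{\gamma i/s}$ for $i\in I_j$, so the hypothesis gives $\omega_j\|y_{I_j}\|_2\le2cs$. For small $c$, the vector $Hy$ is therefore attainable. Divide its path by $H$. ∎

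**Proof of Proposition 2.** Let $J=\lfloor d/b\rfloor$. The case $J=0$ is trivial. For $F_1\ge\dots\ge F_J\ge0$, put $\Sigma=\sum_{j=1}^J\omega_j\|F_j\|_2$. By (6), summation by parts and $D_j\ge0$, on the event (7),

$$\sum_j\omega_jG_j'F_j\le\sum_j\omega_j^2\phi_j'F_j+D_0'F_1\le(\sqrt\gamma+\theta)\sqrt b\,\Sigma+C\sqrt s\,\|F_1\|_2 .$$

Apply (8) with $-G_j$ in place of $G_j$. Minimize over such $F$ with $\|F_1\|_2\le1$, and maximize over $u$ with $\|u_j\|_2=\omega_j$. By homogeneity, with probability at least $1-CJe^{-cs}$, all decreasing $F$ satisfy

$$\sum_j\omega_j\|\mathbf X_jF_j\|_2\ge(1-\sqrt\gamma-3\theta)\sqrt b\,\Sigma-C\sqrt s\,\|F_1\|_2 .\tag{9}$$

Given a decreasing path $f$, take $F_0=f_1$, $F_j=f_{jb}$ and $w_j=F_{j-1}-F_j$. Every nonnegative sequence $(a_j)$ satisfies

$$\sum_{j=1}^J\omega_j(a_{j-1}-a_j)\le a_0+2\kappa\sum_{j=1}^J\omega_ja_j .\tag{10}$$

With $a_j=\|F_j\|_1$, this gives $\sum_j\omega_j\|w_j\|_1\le\sqrt s\,(\|f_1\|_2+2\kappa\Sigma)$.

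Next take $a_j=\|F_j\|_2$. Since $w_j'F_j\ge0$, we have $\|w_j\|_2^2\le a_{j-1}^2-a_j^2$, and hence $\|w_j\|_2\le\kappa^{-1/2}(a_{j-1}-a_j)+\kappa^{1/2}a_j$. Now (10) gives $\sum_j\omega_j\|w_j\|_2\le\kappa^{-1/2}\|f_1\|_2+3\kappa^{1/2}\Sigma$. Combining the two bounds,

$$\sum_j\omega_jN(w_j)\le30\kappa^{1/4}\sqrt b\,\Sigma+C\sqrt s\,\|f_1\|_2 .$$

By Lemma 2, $\|\mathbf X_jF_j\|_2\le\|(x_i'f_i)_{i\in I_j}\|_2+N(w_j)$. Since $\gamma<1$, for small $\theta$ and $\kappa_0$ inequality (9) becomes

$$c\sqrt s\,\Sigma\le\sum_j\omega_j\|(x_i'f_i)_{i\in I_j}\|_2+C\sqrt s\,\|f_1\|_2 .$$

The claim follows from $\Sigma\ge\omega_J\|f_d\|_2$, $\sum_j\omega_j\le C\omega_J$ and $\omega_J\ge ce^{\gamma d/s}$. ∎

## D Proof of Theorem 1

We show that if the error at distance $d$ were too small, the estimator would interpolate all the data in between, contradicting Lemma 1.

Changing signs of covariates, assume $\delta\ge0$. Put $a=\mu\Delta/\sqrt s$, $\gamma=1+\eta/2$ and $\alpha=(1+\eta)/(q^2s)$. We choose small constants $\theta,\nu,c_1$, with $\theta<q^2/4$ and $\gamma/(q^2-2\theta)\le(1+\eta)/q^2$. Let $t_k$ be the first edge $t\ge T$ that is cheap for $k$. Write $X_i=X_i^-+X_i^+$, where $X_{ik}^-=X_{ik}\mathbb 1\{i\le t_k\}$.

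**The good event.** Under A2, the following hold with probability at least $1-Ce^{-cs}$.

1. The conclusion of Lemma 1 holds with the bound $(1-q^2/4)s$.

2. Every coordinate has a cheap edge in every run of $\lceil\nu s\rceil$ edges. For all $s\le d\le m$, the sets $S^\pm=\{k\in S:W_{T,k}=W_{T\pm d,k}=1\}$ have size at least $(q^2-\theta)s$.

3. For all such $d$, Proposition 1 holds with the cheap edges permitted. It holds for the rows $X_{T+1},\dots,X_{T+d}$ restricted to any subset of $S^+$ that omits at most $\theta s$ elements, and likewise for $X_T,\dots,X_{T-d+1}$ and $S^-$.

4. On every interval of at most $s$ indices, the noise vector has norm at most $C\sqrt s$, and $\|((X_i^\pm)'v)_i\|_2\le C\sqrt s\,\|v\|_{(S)}$ for all $v$.

5. The vector $((X_i^-)'\delta)_{i>T}$ has norm at most $2\sqrt{\nu s}\,\Delta$.

Item 2 follows from binomial tail bounds. For items 3–5, condition on the weights.

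In item 3, taking $\nu$ small ensures the hypothesis on permitted edges. There are at most $\sum_{j\le\theta s}\binom sj$ subsets, and for small $\theta$ this factor is absorbed by the probability bound of Proposition 1.

Item 4 uses the standard operator norm bound for the columns in $S$, and a bound on the norm of each other column. In item 5, only the first $\nu s$ entries can be nonzero, and they are independent Gaussians with variance at most $\Delta^2$.

**A first competitor.** Suppose that on this event some minimizer satisfies

$$E(d)+\sigma\le c_1\Delta e^{-\alpha d}.\tag{11}$$

Put $h^-=h_{T-d}$, $h^+=h_{T+1+d}$ and $\hat\delta=\hat\beta_{T+1+d}-\hat\beta_{T-d}=\delta+h^+-h^-$. Let $A=\{k\in S:\hat\delta_k\ge a/2\}$. For small $c_1$,

$$|S\setminus A|\le4E(d)^2/a^2\le4c_1^2s/\mu^2\le\theta s .$$

On the window $T-d<i\le T+d$, let $\bar\beta_{ik}$ equal $\hat\beta_{T-d,k}$ for $i\le t_k$ and $\hat\beta_{T+1+d,k}$ for $i>t_k$. The residuals of $\bar\beta$ are

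$$y_i=\sigma\epsilon_i-(X_i^-)'h^--(X_i^+)'h^++\mathbb 1\{i>T\}(X_i^-)'\delta .$$

Split each half of the window into intervals of at most $s$ indices and sum a geometric series. Items 4 and 5 and (11) give

$$\Big(\sum_{i=1}^de^{2\alpha i}\big(y_{T+i}^2+y_{T+1-i}^2\big)\Big)^{1/2}\le C(c_1+\sqrt\nu)\sqrt s\,\Delta=\frac C\mu(c_1+\sqrt\nu)\,sa,$$

where $C$ does not depend on $c_1$ or $\nu$.

**An interpolating competitor.** Let $A^\pm=A\cap S^\pm$. Then $|A^\pm|\ge(q^2-2\theta)s$, so $\gamma/|A^\pm|\le\alpha$. For small $c_1$ and $\nu$, item 3 applies to the targets $\pm4y/a$. It gives decreasing paths $f^\pm$, supported on $A^\pm$ and with entries in $[0,a/4]$, such that

$$X_{T+1-i}'f_i^-=y_{T+1-i},\qquad X_{T+i}'f_i^+=-y_{T+i},\qquad 1\le i\le d.$$

Define $\tilde\beta_{T+1-i}=\bar\beta_{T+1-i}+f_i^-$ and $\tilde\beta_{T+i}=\bar\beta_{T+i}-f_i^+$, and let $\tilde\beta=\hat\beta$ outside the window. Then $\tilde\beta$ has zero residuals on the window.

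For $k\in A^+\cup A^-$ we have $t_k=T$, and the increment at $T$ is $\hat\delta_k-f^+_{1k}-f^-_{1k}\ge0$. Thus every coordinate of $\tilde\beta$ is monotone from time $T-d$ to time $T+1+d$. It changes there only at cheap edges, including the two end edges by the definition of $S^\pm$. The penalty of $\tilde\beta$ on these edges is therefore $2\lambda\|\hat\delta\|_1$, the least possible for the given endpoints.

Since $\hat\beta$ is a minimizer, it too must have zero residuals on the window. By (3), $z_{T-d}=\dots=z_{T+d}$. Each coordinate $k\in A$ of $\hat\beta$ changes at one of these edges, so $|z_{T,k}|\ge\lambda$ for all $k\in A$. As $|A|\ge(1-\theta)s$, this contradicts item 1. Hence (11) is false. ∎

## E Proofs of Theorem 2 and Corollary 1

We first show that $\hat\beta$ is nearly monotone, and then apply Proposition 2.

Assume again that $\delta\ge0$, and put $R=\|(X_i'h_i)_i\|_2$. Let $\mathrm{TV}_I$ denote the sum of the $\ell_1$ norms of the increments within an interval $I$. Let $V_I$ be twice the downward variation of $\hat\beta$ in the coordinates $S$, plus its total variation in the other coordinates. We omit the subscript when $I$ is the whole range. Then

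$$\mathrm{TV}_{[i,j]}(\hat\beta)=\mathbf 1_S'(\hat\beta_j-\hat\beta_i)+V_{[i,j]}.\tag{12}$$

Put $U=V+\lambda/n$. Comparing $\hat\beta$ with $\beta^*$ in (2) gives

$$\tfrac12R^2+\lambda\big(\mathrm{TV}(\hat\beta)-\|\delta\|_1\big)\le\sigma\sum_i\epsilon_iX_i'h_i .\tag{13}$$

On the event $\|\epsilon\|_2^2\le2n$, this implies the crude bound $\mathrm{TV}(\hat\beta)\le\sqrt s\,\Delta+\lambda\le\lambda e^{2\Lambda}$. The events used in this section hold together with probability at least $1-C/n$.

**Step 1: long intervals contain an accurate point.** We claim that every interval $I$ of length $\ell\ge C_0p\log n$ satisfies

$$\min_{i\in I}\|h_i\|_1\le2\sqrt{p/\ell}\,R+\tfrac1{100}\mathrm{TV}_I(h).\tag{14}$$

The argument is the symmetrization and contraction method used in [12]. Let $Z$ be the supremum of $\sum_{i\in I}(\mathbb E|X_i'g_i|-|X_i'g_i|)$ over deterministic sequences $g$ with $\min_I\|g_i\|_1+\mathrm{TV}_I(g)\le1$. Symmetrization and contraction [9], followed by summation by parts, give

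$$\mathbb EZ\le2\,\mathbb E\sup_g\sum_{i\in I}X_i'g_i\le4\,\mathbb E\max_t\Big\|\sum_{i\in I,\,i\le t}X_i\Big\|_\infty\le C\sqrt{\ell\log n}.$$

The variable $Z$ is $\sqrt\ell$-Lipschitz in the design. By Gaussian concentration, $Z\le C\sqrt{\ell\log n}$ for all intervals simultaneously. Writing $m_I=\min_I\|h_i\|_1$, we obtain

$$\sqrt\ell\,R\ge\sum_{i\in I}|X_i'h_i|\ge\sqrt{2/(\pi p)}\;\ell\,m_I-C\sqrt{\ell\log n}\,\big(m_I+\mathrm{TV}_I(h)\big).$$

For large $C_0$, this is (14).

**Step 2: variation inside a segment.** Let $L_0=\lceil4C_0p\Lambda^2\rceil$. Suppose an interval $I$, enlarged by $L\ge L_0$ on both sides, lies within one true segment. We claim that

$$\mathrm{TV}_I(h)\le2U+C\sqrt{p\Lambda/L}\,R .\tag{15}$$

Put $J=\lceil\Lambda\rceil$ and $\ell=\lfloor L/J\rfloor\ge L/(4\Lambda)$. Let $a_j$ be the variation of $h$ on $I$ enlarged by $j\ell$ on both sides. Apply (14) to the two pieces added at step $j+1$, and apply (12) between the two resulting points. This gives

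$$a_j\le V+4\sqrt{p/\ell}\,R+a_{j+1}/100 .$$

Iterating proves (15), because $100^{-J}a_J\le e^{-4\Lambda}\lambda e^{2\Lambda}\le\lambda/n$.

**Step 3: near monotonicity.** On each side of the jump, apply (14) and (15) to the points at distance between $n/12$ and $n/6$ from it, with $L=n/24$. This gives points $i_-<T<i_+$ in those ranges with

$$\|h_{i_\pm}\|_1\le U/50+C\sqrt{p\Lambda/n}\,R .\tag{16}$$

Let $V_{\rm out}$ be the total variation of $\hat\beta$ on the edges outside $[i_-,i_+]$. Since $V\le V_{[i_-,i_+]}+2V_{\rm out}$, (12) and (16) give

$$\begin{aligned}\mathrm{TV}(\hat\beta)-\|\delta\|_1&=V_{\rm out}+V_{[i_-,i_+]}+\mathbf 1_S'(h_{i_+}-h_{i_-})\\&\ge V_{\rm out}/2+U/5-\lambda/n-C\sqrt{p\Lambda/n}\,R .\end{aligned}\tag{17}$$

We next bound $\sum_i\epsilon_iX_i'h_i$. By Cauchy–Schwarz, the points within distance $4L_0$ of the jump contribute at most $C\sqrt{L_0}\,R$. For the remaining points on the right, Bernstein's inequality gives

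$$\Big\|\sum_{4L_0<i\le t}\epsilon_{T+i}X_{T+i}\Big\|_\infty\le C\sqrt{t\log n}\quad\text{for all }t.$$

Now sum by parts. The terminal term and the edges beyond $i_+$ contribute at most $C\sqrt{n\log n}\,(\|h_{i_+}\|_1+V_{\rm out})$. Group the other edges into dyadic ranges of distance $[L,2L]$, cut off at $i_+$. By (15) with enlargement $L/4$, each range contributes at most $C\sqrt{L\log n}\,(U+\sqrt{p\Lambda/L}\,R)$.

There are $O(\log n)$ ranges, and the left side is treated in the same way. Therefore

$$\sum_i\epsilon_iX_i'h_i\le C\sqrt{n\log n}\,\big(U+V_{\rm out}+\Lambda^{3/2}\sqrt{p/n}\,R\big).$$

By the assumption on $\lambda$, we may take $C\sigma\sqrt{n\log n}\le\lambda/10$. Substituting this bound and (17) into (13) gives

$$\tfrac12R^2+\tfrac1{10}\lambda U\le C\lambda\Lambda^{3/2}\sqrt{p/n}\,R+\lambda^2/n .$$

With $\bar U=\lambda\Lambda^3p/n$, it follows from this and (16) that

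$$R^2\le C\lambda\bar U,\qquad V+\|h_{i_-}\|_1+\|h_{i_+}\|_1\le C\bar U.\tag{18}$$

The first bound is the claim about fitted values.

**Step 4: exponential decay.** For $k\in S$ and $1\le i\le i_+-T$, let $f_{ik}$ be the upward variation of coordinate $k$ of $\hat\beta$ between times $T+i$ and $i_+$. This is a decreasing path in $\mathbb R^S$, which we extend by zero to the other coordinates.

Between $i_-$ and $i_+$, the upward variation of coordinate $k$ equals $\delta_k+h_{i_+,k}-h_{i_-,k}$ plus its downward variation. So (18) gives $\|f_1\|_2\le\Delta+C\bar U$.

Write $h_{T+i}=e_i-f_i$. Then $\sum_k\max_i|e_{ik}|\le\|h_{i_+}\|_1+V\le C\bar U$. Under A2, each column of the design has norm at most $C\sqrt s$ on each interval $I$ of at most $s$ indices. Hence

$$\|(X_{T+i}'f_i)_{i\in I}\|_2\le R+C\sqrt s\,\bar U.$$

Proposition 2 with $\gamma=1-\eta$, and a union bound over $d$, now give

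$$\|h_{T+1+d}\|_{(S)}\le C\Delta e^{-(1-\eta)d/s}+CR/\sqrt s+C\bar U .$$

The same argument applies on the left of the jump, and (5) follows from (18). ∎

**Proof of Corollary 1.** Fix $\eta$. The hypotheses of both theorems hold eventually, with $m=\lfloor n/13\rfloor$, and $s\log(\Delta/\zeta)=o(n)$. The second term of (5) is $O(\sigma\log^4(n+\rho))=o(\zeta)$.

At $d=\lfloor(1-2\eta)s\log(\Delta/\zeta)\rfloor$, Theorem 1 gives

$$E(d)\ge c\zeta(\Delta/\zeta)^\eta-\sigma>\zeta.$$

For $(1+3\eta)s\log(\Delta/\zeta)\le d\le n/13$, Theorem 2 gives

$$E(d)\le C\zeta(\Delta/\zeta)^{-\eta}+o(\zeta)<\zeta.$$

Both statements hold with probability tending to one, and $\eta$ is arbitrary. Finally, if $\log\log n=o(\log\rho)$ and $\zeta=\sigma\log^5(n+\rho)$, then $\log(\Delta/\zeta)\sim\log\rho$. ∎
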